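\documentclass[12pt]{iopart}
\usepackage{iopams}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pf}[1]{\par\noindent{\it #1.}\ }
\newcommand{\epf}{\hfill$\square$\par\medskip}

\begin{document}

\title{\bf The optimal weak-cue capacity of Q-state pair hamiltonians at zero temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many random patterns can be retrieved from weak cues by $N$ neurons with $Q$ states and a hamiltonian with only one- and two-body terms. The couplings are arbitrary real numbers, the dynamics is single-neuron descent with no time limit, and a vanishing fraction of the neurons may end in any state. The cues are randomly corrupted patterns whose correlation with the pattern tends to zero but is at least $N^{-\nu}$ for some $\nu<1/2$. If pattern and final state must have a prescribed joint distribution, with mutual information $I>0$ per neuron, the optimal capacity is asymptotically $(Q-1)^2N^2\ln Q/(2I)$. In particular, a binary network with symmetric couplings and no self-couplings can retrieve $(\frac12-o(1))N^2$ unbiased patterns with overlap tending to one, that is, one pattern per coupling. The learning rule is non-local and non-constructive. It uses exponentially precise couplings and an exponentially long retrieval time.
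\end{abstract}

\maketitle

Which energy function makes the best associative memory? Boll\'e and Verbeiren \cite{BV} asked this for neurons with $Q$ states, and they stressed that a good network should retrieve a pattern from an initial state that is almost independent of it. Expanding the mutual information between neurons and patterns around independence, they obtained Hebbian pair hamiltonians: the Hopfield model \cite{Hop,AGS} for $Q=2$ and the Blume-Emery-Griffiths (BEG) network \cite{DK} for $Q=3$. That derivation does not compare these hamiltonians with all others. It leaves open what the optimum is, and whether the mutual information decides it.

The optimum is generally taken to be linear in the number $N$ of neurons. At most about $2N$ unbiased random binary patterns can be made strictly stable \cite{Cov,Gar}, and a bounded number of bits per coupling is commonly used as the ceiling for any content-addressable memory \cite{SCF}. Larger capacities have been obtained with many-body interactions \cite{KH,Dem} or with specially structured patterns \cite{HT}. Hebbian self-couplings give many more fixed points, but these do not correct errors \cite{RST}. On the other hand, Abu-Mostafa and St Jacques \cite{AJ} showed that it takes of order $N^3$ bits to specify the behaviour of a Hopfield network. Their count does not say whether the dynamics can deliver those bits as memories.

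We show that it can deliver all of them, to leading order. Consider zero-temperature dynamics started from a random cue of vanishing strength, with no restriction on the precision of the couplings or on the retrieval time. For every $Q$, every pattern distribution and every retrieval quality with mutual information $I>0$ per neuron, the largest number $p$ of patterns obeys
\begin{equation}
 p\,I\;\simeq\;\frac{(Q-1)^2N^2}{2}\,\ln Q .
 \label{law}
\end{equation}
Thus the pattern statistics and the retrieval quality enter the optimal capacity only through their mutual information. There is no conflict with \cite{Cov,Gar}, where the patterns themselves must be stable. Here $o(N)$ neurons may end in states that are unrelated to the pattern.

The main difficulty is that the network has an energy function. Our learning rule hides the patterns in solutions of linear congruences, which the network finds by going through $Q^{N-o(N)}$ configurations. The whole search must run downhill, and only $o(N)$ neurons can be spared to organise it. Symmetric counters, and simulations of general networks driven by them, are known \cite{GM,Orp}, but they spend several neurons per bit, which would spoil the constant in (\ref{law}). We let the searched configuration itself supply the energy, and we construct a small controller that uses very little of it.

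Several ingredients have antecedents. Describing a hyperplane by the vertices of the cube that lie on it underlies Zuev's count of threshold functions \cite{Zue,Odl,BaV}. Computing along a gently tilted path between high walls is Bennett's idea \cite{Ben}, and letting two copies of a state carry the energy in turn is familiar from local search \cite{SY}. We also use activity constraints \cite{AGS}, the extraction of digits from weights \cite{BMM}, and the leftover hash lemma \cite{ILL} in a form with several sources \cite{Wul}.

\nosections
Let the neurons take values in ${\cal S}=\{0,\dots,Q-1\}$, with $Q\ge2$ fixed. A {\it pair hamiltonian} is a real function of the form
\begin{equation}
 H(\sigma)=\sum_{i<j}H_{ij}(\sigma_i,\sigma_j)+\sum_iH_i(\sigma_i),\qquad \sigma\in{\cal S}^N .
 \label{pair}
\end{equation}
Neurons are updated one at a time, either cyclically in the order $1,\dots,N$ or at independent uniformly chosen sites. An updated neuron keeps its state if that state minimises $H$ given the other neurons. Otherwise it takes the smallest minimiser, and we speak of a {\it move}. Every move lowers $H$, so the dynamics almost surely ends in a fixed point.

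The patterns $\xi^1,\dots,\xi^p\in{\cal S}^N$ have independent entries with a fixed distribution $\pi$. A {\it learning rule} is any map, possibly randomised, from the patterns to a pair hamiltonian. A {\it cue of strength} $\epsilon$ for $\xi^\mu$ is obtained by independently keeping each entry with probability $\epsilon$ and otherwise redrawing it from $\pi$. All $N$ neurons start in the cue; there are no additional units. We write $\sigma^\mu$ for the final state and $\hat P^\mu$ for the empirical distribution of the pairs $(\xi_i^\mu,\sigma_i^\mu)$. It contains all the usual order parameters, such as overlap, activity and activity overlap.

Let $P$ be a distribution on ${\cal S}^2$ with marginals $\pi$ and $\pi'$, and let
\begin{equation}
 I=I(P)=\sum_{a,b}P(a,b)\ln\frac{P(a,b)}{\pi(a)\pi'(b)} .
\end{equation}
A rule {\it retrieves with quality} $P$ if $p^{-1}\sum_\mu\Ex\|\hat P^\mu-P\|_1\to0$ as $N\to\infty$. If $P$ is concentrated on the diagonal, this means retrieval with a vanishing fraction of errors.

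\begin{theorem}
Suppose that $I>0$. Fix $\nu<1/2$ and $\kappa>0$, let $p=\lfloor\kappa N^2\rfloor$, and put
\begin{equation}
 \kappa_c=\frac{(Q-1)^2\ln Q}{2I} .
\end{equation}
The following holds for both kinds of updating.

\noindent{\rm(a)} If $\kappa<\kappa_c$, there is a learning rule that retrieves with quality $P$ from cues of any strength $\epsilon_N\ge N^{-\nu}$.

\noindent{\rm(b)} If $\kappa>\kappa_c$ and $\epsilon_N\to0$, no learning rule retrieves with quality $P$.
\end{theorem}

\pf{Proof of (b)}
Up to a constant, (\ref{pair}) depends linearly on
\[
 D=\frac{N(N-1)}{2}(Q-1)^2+N(Q-1)
\]
parameters. The update rule is determined by the list ${\cal T}$ of signs ($+$, $0$ or $-$) of the energy differences between configurations that differ at one site. These differences are $M\le NQ^{N+1}$ linear forms in the parameters. The maximal number of sign lists satisfies $C(M,D)\le C(M-1,D)+2C(M-1,D-1)$, and hence $C(M,D)\le(2M+1)^D$. Since the patterns are independent,
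\begin{equation}
 \sum_\mu I(\xi^\mu;{\cal T})\le D\ln(2M+1)=(1+o(1))\,DN\ln Q .
 \label{count}
\end{equation}

The state $\sigma^\mu$ is a function of the cue, of ${\cal T}$ and of the independent order of updates. Given $\xi^\mu$, the cue is independent of ${\cal T}$. Therefore
\[
 I(\xi^\mu;\sigma^\mu)\le NI_0+I(\xi^\mu;{\cal T}),
\]
where $I_0\le(Q-1)\epsilon_N^2$ is the mutual information between one entry of the pattern and one entry of the cue. The entries of $\xi^\mu$ are independent, so $I(\xi^\mu;\sigma^\mu)\ge\sum_iI(\xi_i^\mu;\sigma_i^\mu)$. Convexity of the mutual information at fixed first marginal now gives
\begin{equation}
 pN\,[I(\bar P)-I_0]\le\sum_\mu I(\xi^\mu;{\cal T}),\qquad \bar P=\frac1p\sum_\mu\Ex\hat P^\mu .
 \label{conv}
\end{equation}
Retrieval with quality $P$ implies $\bar P\to P$. With $I_0\to0$, (\ref{count}) and (\ref{conv}) yield $\kappa\le\kappa_c$.
\epf

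The proof of (a) has five steps. We compress the patterns to messages, hide the messages in symmetric couplings, show that a hamiltonian can run a program, give a program that recovers the messages, and start that program from a cue.

We first fix the parameters. Increasing $\nu$ strengthens the claim, so assume $\nu\ge5/12$. Fix $\delta\in(0,1)$ so small that
\begin{equation}
 \kappa<(1-\delta)(1-\delta^2)\kappa_c .
 \label{delta}
\end{equation}
It suffices to construct, for each such $\delta$, a rule with
\begin{equation}
 \Ex\|\hat P^\mu-P\|_1\le3\delta+o(1)
 \label{goal}
\end{equation}
uniformly in $\mu$ and in $\epsilon_N\ge N^{-\nu}$. One then lets $\delta$ tend to zero sufficiently slowly with $N$. Constants below may depend on $Q,P,\kappa,\nu$ and $\delta$, and $N$ is large. The {\it composition} of a word is the vector that counts its symbols.

To compress the patterns, put $P'=(1-\delta)P+\delta\,\pi\otimes\pi'$. By convexity $I(P')\le(1-\delta)I$. We use the soft covering lemma \cite{Wyn,Cuf}, which states the following. Draw a codebook of words of length $n_1$ with independent entries of law $\pi'$, at a rate that tends to a limit above $I(P')$. Send a uniformly chosen codeword through the memoryless channel $P'(\xi|\sigma)$. Then the expected total variation distance between the law of the output and $\pi^{\otimes n_1}$ tends to zero as $n_1\to\infty$.

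The uniform codeword can thus be coupled to a block of law exactly $\pi^{\otimes n_1}$ in such a way that their empirical joint distribution tends to $P'$. Changing a vanishing fraction of the entries, on average, gives all codewords the same composition. We can therefore fix $n_1$ and a list of $2^{k_1}$ codewords of equal composition, with rate
\[
 I'=\frac{k_1\ln2}{n_1}<I ,
\]
together with a randomised encoder that has two properties. The index assigned to a block is exactly uniform. The empirical joint distribution of block and codeword is within $3\delta$ of $P$ in expected $\ell_1$ distance. We also fix $\theta$ with
\begin{equation}
 I'<\theta\ln Q<I ,\qquad\mbox{so that}\quad 0<\theta<1 .
 \label{theta}
\end{equation}

Let $\ell=\sqrt N+O(1)$ be a multiple of $Qn_1$, and let $R=\lfloor(N-N/\ln N)/\ell\rfloor$. We arrange $R\ell$ of the neurons in $R$ rows of length $\ell$ and call them the {\it tape}. Encoding the tape part of $\xi^\mu$ block by block gives $\rho=\ell k_1/n_1$ bits per row. This is a message $W^\mu$ of $k=R\rho$ bits. The messages are independent and uniform.

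A row is {\it balanced} if it contains each symbol $\ell/Q$ times, and the tape is balanced if all its rows are. The first $\ell'=\ell-\lceil\ell^{2/3}\rceil$ sites of each row are {\it data sites}; the others serve to balance the row. Put $\bar\rho=\lceil\ell'\log_2Q\rceil$. Then $\rho<\bar\rho$, and the number of balanced rows is at least $Q^\ell/(\ell+1)^Q\ge2^{\bar\rho}$.

\medskip
Next we hide the messages in the couplings. Put
\[
 n=(R-1)\ell',\qquad \zeta=Q^{\lceil\ln^2N\rceil},\qquad K=Q^n/\zeta .
\]
For data sites $i,j$ in different rows and symbols $a,b\ne0$ we shall choose integers $J_{ij}(a,b)=J_{ji}(b,a)$ and $J_i(a)$ in $\{0,\dots,K-1\}$. All other values of $J$ are zero.

A {\it test} is a pair $t=(i,a)$, where $a\neq0$ and $i$ is a data site in a row $r\le(1-\delta)R$. Its local field
\begin{equation}
 h_t(x)=J_i(a)+\sum_jJ_{ij}(a,x_j)
\end{equation}
depends only on the word $x\in{\cal S}^n$ formed by the data sites outside row $r$. The word $x$ {\it solves} the test if $h_t(x)\equiv0\pmod K$. The couplings $J_{ij}(a,b)$ with $j$ in a row after $r$ are the {\it forward couplings} of $t$, and there are $d_t=(Q-1)\ell'(R-r)$ of them. We give $t$ the {\it slots} $(t,1),\dots,(t,m_t)$, where $m_t=\lfloor(1-\delta)d_t/\theta\rfloor$. By (\ref{delta}) and (\ref{theta}),
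\begin{equation}
 \sum_tm_t=(1+o(1))(1-\delta)(1-\delta^2)\frac{(Q-1)^2N^2}{2\theta}\ge p .
\end{equation}
Thus each pattern can be given its own slot. Unused slots receive independent uniform messages.

To read a message from $x$, write the data part of each row as a number of $\bar\rho$ bits, taking zero for row $r$. Split the resulting string as $(x',x'')$, where $x'$ consists of the first $k$ bits. For binary Toeplitz matrices $A_u$ of size $k\times(R\bar\rho-k)$, define
\begin{equation}
 G_u(x)=x'+A_ux''\pmod2 .
\end{equation}
The same matrix $A_u$ is used for slot number $u$ of every test, so all the matrices together take $O(N^2)$ bits.

\begin{lemma}\label{store}
The matrices $A_u$ can be chosen so that, for a fraction $1-o(1)$ of the assignments of messages to slots, there are couplings $J$ with the following properties. Every test has at most $2\zeta$ solutions. For every slot $(t,u)$, some solution $X$ of $t$ extends to a balanced tape and has $G_u(X)$ equal to the message of that slot.
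\end{lemma}

\pf{Proof}
Take the couplings independent and uniform, subject to symmetry. Fix a test, drop its index, and let $Z$ be its set of solutions. For a word $x$, let $\hat x\in\{0,1\}^d$ list the indicators $\ind{x_j=b}$ that multiply the forward couplings. Call the test {\it good} if $|Z|\le2\zeta$, if every solution extends to a balanced tape, and if there are $X_1,\dots,X_m\in Z$ with
\begin{equation}
 \mathrm{rank}_{\mathbb R}\{\hat X_u:u\in U\}\ge\theta|U|\qquad\mbox{for all }U\subseteq\{1,\dots,m\}.
 \label{rank}
\end{equation}
We first show that the test is good except with probability smaller than every power of $1/N$.

For $x\ne y$, the difference $h(x)-h(y)$ contains a coupling with coefficient $\pm1$ and does not contain $J_i(a)$. Hence the events $x\in Z$ are pairwise independent, each with probability $1/K$. By Hoeffding's inequality, the fraction of words in which some row has more than $\ell/Q$ equal symbols is at most $N\exp(-cN^{1/6})$. The expected number of such solutions is $\zeta$ times this fraction, which is negligible. All other words extend to balanced tapes.

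Fix an integer $j_0>2/(1-\theta)$. For every set $C\subseteq{\cal S}^n$, Chebyshev's inequality shows that $|Z\cap C|$ is within $\zeta^{3/4}$ of $\zeta|C|/Q^n$, except with probability $\zeta^{-1/2}$. There are only polynomially many sets that prescribe at most $4j_0$ sites. We may therefore assume that $|Z|\le2\zeta$ and that the marginals of the uniform law on $Z$ on any $4j_0$ sites are uniform up to $O(\zeta^{-1/4})$.

Let ${\cal V}\subset\mathbb R^d$ be any subspace of dimension at most $(1-\delta)d$. An invertible affine map, acting site by site, turns $\hat x$ into a vector $\psi(x)$ with mean zero and identity covariance for uniform $x\in{\cal S}^n$. The image of ${\cal V}$ is annihilated by an orthogonal projection $\Pi$ of rank at least $\delta d-1$. Put $f=|\Pi\psi|^2-\Tr\Pi$. This is a sum of $O(N^2)$ bounded functions of at most two sites. For uniform $x$ it has mean zero and variance $O(\Tr\Pi^2)=O(d)$.

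Hypercontractivity on finite product spaces \cite[chapter 10]{OD} states that such a sum satisfies $\|f\|_{2j_0}\le C\|f\|_2$, with $C$ depending only on $j_0$ and $Q$. Thus $\Ex f^{2j_0}=O(d^{j_0})$. By the assumption on the marginals, the average of $f^{2j_0}$ over $Z$ differs from this by $O(N^{4j_0}\zeta^{-1/4})=o(1)$. Since $|f|\ge\delta d-1$ when $\hat x\in{\cal V}$, and since $d$ is of order $N$, Markov's inequality gives
\begin{equation}
 \frac{|\{x\in Z:\hat x\in{\cal V}\}|}{|Z|}\le\omega=O(N^{-j_0}),
\end{equation}
simultaneously for all such ${\cal V}$.

Now draw $X_1,\dots,X_m$ independently from $Z$. If (\ref{rank}) fails for a set $U$ of size $v$, then more than $(1-\theta)v$ of its vectors lie in the span of their predecessors in $U$. Each of these spans has dimension below $\theta m\le(1-\delta)d$. The probability that this happens for some $U$ is at most $\sum_{v\ge1}(2m\,\omega^{1-\theta})^v=o(1)$. So the test is good. For every good test we fix one sequence $X_1,\dots,X_m$ satisfying (\ref{rank}), as a function of the couplings that occur in its field.

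Condition on all couplings except the forward couplings of this test. Consider fixed words whose vectors $\hat x$ have real rank $v$. Their matrix has a nonzero $v\times v$ minor, of absolute value at most $v!\le d^v$. By the Smith normal form, the corresponding square system has at most $d^v$ solutions modulo $K$. The words therefore all solve the test with probability at most $(d/K)^v$. In view of (\ref{rank}), two conditionally independent copies of the test are both good and have the same $X_u$ for all $u\in U$ with probability at most $(d/K)^{\theta|U|}$.

Take the $A_u$ independent and uniform among Toeplitz matrices. For $x''\ne0$ the vector $A_ux''$ is uniform, because it depends triangularly on $k$ of the diagonals. Distinct words thus have the same image under $G_u$ with probability at most $2^{-k}$. Let $\alpha$ be the conditional probability that the test is good. Let $\Phi$ be the measure, of mass $\alpha$, that $Y=(G_u(X_u))_{u\le m}$ has on this event. Splitting according to the set $U$ on which two copies agree, we find
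\begin{equation}
 \Ex_A\sum_y\Phi(y)^2\le2^{-km}\Bigl[\alpha^2+\sum_{U\ne\emptyset}\bigl(2^k(d/K)^\theta\bigr)^{|U|}\Bigr].
\end{equation}
We have $k\ln2\le NI'$ and $\ln K=(1-o(1))N\ln Q$, so (\ref{theta}) gives $2^k(d/K)^\theta\le\rme^{-cN}$. By the Cauchy-Schwarz inequality,
\begin{equation}
 \Ex_A\sum_y|\Phi(y)-\alpha2^{-km}|\le\bigl[(1+\rme^{-cN})^m-1\bigr]^{1/2}.
 \label{hash}
\end{equation}

Finally, order the tests by rows and set $Y_t=0$ if $t$ is not good. The forward couplings of a test do not occur in any earlier test. By (\ref{hash}), the law of $Y_t$ given the matrices and all earlier outputs is uniform up to an expected total variation error smaller than every power of $1/N$. We sum these errors over the $O(N)$ tests. For some fixed choice of the matrices, the family $(Y_t)$ is then within $o(1)$ of uniform. All tests are good with probability $1-o(1)$. Hence the values that $(Y_t)$ takes when all tests are good make up a fraction $1-o(1)$ of all assignments.
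\epf

If the messages fall outside the set covered by lemma~\ref{store}, the rule outputs $H=0$. Otherwise we fix $J$ as in the lemma.

\medskip
We now show that a hamiltonian can run a program. A neuron is used as a {\it bit} if the hamiltonian depends on it only through $\ind{\sigma_i=1}$. Let $E(x,y)$ be a pair hamiltonian in some {\it control bits} $x$ and some {\it free neurons} $y$.

A {\it program} has three kinds of instruction: branch according to whether a given neuron is in a given state, give a control bit a specified value, and stop. Some writing instructions are marked. An execution of a marked instruction that changes its bit is called a {\it winding}. In an {\it ideal run} the free neurons are initially at rest. After each instruction they descend in $E(x,\cdot)$, in any order, until they are at rest again.

Call an order of updates {\it fair} if, among the first $\exp(N^{3/2})$ updates, every block of $N^3$ consecutive ones contains each neuron. Cyclic updating is fair. Random updating fails to be fair with probability at most $N\exp(N^{3/2}-N^2)$.

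\begin{lemma}\label{control}
Let $F>0$, $L=\lceil\ln^2N\rceil$ and $\Gamma=2^{L+1}F$. Suppose that a program has at most $S$ instructions and control bits, and that all its ideal runs from a given initial state have the following properties.

\noindent{\rm(i)} Each descent takes at most $N^2$ moves.

\noindent{\rm(ii)} If an instruction changes $x$ to $\tilde x$, then $E(\tilde x,y)-E(x,y)\le F$ for every state $y$ of the ensuing descent, including the first. For a winding this difference is at most $-\Gamma$.

\noindent{\rm(iii)} There are at most $Q^N$ windings, and at most $N^{O(1)}$ consecutive instructions are executed without one.

\noindent Then there is a pair hamiltonian $H'$ in $x$, $y$ and $O(S\ln^3N)$ further bits, with a specified initial state, whose dynamics under every fair order performs an ideal run and ends in a fixed point.
\end{lemma}

\pf{Proof}
We make two changes to the program. First, after every writing instruction we insert an idle loop that counts to $N^6$ on new bits. This takes $O(\ln N)$ instructions per insertion. The loop will give the free neurons time to come to rest.

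Second, we add a counter with bits $\beta_0,\dots,\beta_{L-1}$, initially zero, and add $-2F\sum_j2^j\beta_j$ to $E$. After every instruction, including those of the idle loops, we insert a separate copy of a loop-free routine that increases the counter by one. After a winding we insert instead a loop-free routine that clears the counter. Each routine has $O(L)$ instructions. An overflow leads to a stop, but by (iii) it never occurs.

Assign a {\it yield} to each change of a bit. It is $\Gamma$ for a winding, $2^{j+1}F$ for setting $\beta_j$, $-2^{j+1}F$ for clearing $\beta_j$, and $-F$ otherwise. By (ii), a change lowers $E$ by at least its yield. Every path through an increment routine without overflow has total yield $2F$. Every path through a clearing routine has yield greater than $-\Gamma$. Hence every directed cycle of the flow chart has positive total yield.

Give each control bit $x_j$, including the new ones, a partner $x_j'$ that is initially equal to it. We redraw the flow chart as a directed graph without cycles of length one or two, using a bounded number of nodes per instruction. A node may carry {\it requirements}, each of which restricts the state of one neuron. A branch is a node whose two successors have complementary requirements. A writing instruction first branches on whether its bit has to change. The change of $x_j$ to $v$ is a {\it writing node}, which has no requirements. Its only predecessor requires $x_j=x_j'=1-v$, and its only successor requires $x_j=x_j'=v$. In particular, no two writing nodes are adjacent.

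Let $w_q$ be the yield of node $q$, with $w_q=0$ if $q$ does not write. For small $\eta>0$, the weights $w_q-4\eta$ still have a positive sum on every directed cycle. Shortest path distances then provide numbers $\varphi_q$ with
\begin{equation}
 \varphi_{q'}\le\varphi_q+w_q-4\eta\qquad\mbox{for every edge }q\to q'.
 \label{pot}
\end{equation}
Introduce a bit $c_q$ for each node, and put $|c|=\sum_qc_q$. Let $r_q$ be the number of violated requirements of $q$, and let $C_j$ be the sum of $c_q$ over the nodes that write $x_j$. Define
\begin{eqnarray}
\fl \Pi_0=\frac12(|c|-1)(|c|-2)+\sum_{\{q,q'\}\ \mathrm{not\ adjacent}}c_qc_{q'},\\
\fl \Pi_1=\sum_j(x_j-x_j')(x_j-x_j'-C_j)+\sum_qc_qr_q,\\
\fl \Psi=\sum_q\varphi_qc_q-\sum_{q\to q'}(\varphi_{q'}+\eta)c_qc_{q'}
 +\sum_{q\ \mathrm{writing}}c_q\bigl[(w_q-\eta)\ind{x_j=v}-\eta\ind{x_j'=v}\bigr],
\end{eqnarray}
where $j$ and $v$ in the last sum belong to $q$. We take $H'=E+\Psi+\Omega\,(2\Pi_0+\Pi_1)$, with $\Omega$ larger than any change in $E+\Psi$ caused by one neuron. This is a pair hamiltonian. Initially only the starting node is on.

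Call a state {\it legal} if $\Pi_0=\Pi_1=0$. The integer $\Pi_0$ is non-negative, and it vanishes exactly when the nodes that are on form a single node or an edge. In that case $C_j\le1$, and all terms of $\Pi_1$ are non-negative integers. One change away from a legal state, at most two writing nodes are on, so $\Pi_1\ge-1$. It follows that every illegal neighbour of a legal state has $2\Pi_0+\Pi_1\ge1$. The dynamics therefore stays legal.

There are three kinds of legal change.

First, the set of nodes that are on can change along an edge $q\to q'$. If the requirements of $q'$ hold, passing from $\{q\}$ to $\{q,q'\}$ changes $H'$ by $-\eta$. When $q'$ writes, its term in the last sum of $\Psi$ vanishes here because of the requirements of $q$. Passing from $\{q,q'\}$ to $\{q'\}$ changes $H'$ by
\[
 \varphi_{q'}-\varphi_q+\eta-(w_q-2\eta)\ind{q\mbox{ writes}}\le-\eta ,
\]
by (\ref{pot}). The reverse changes raise the energy.

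Second, a pair $(x_j,x_j')$ can change, but only when a node that writes it is on alone. It can then move along $00\leftrightarrow10\leftrightarrow11$. Both steps towards $(v,v)$ lower $H'$ by at least $\eta$, and by (ii) this remains true while the free neurons react. The successor can be switched on only when both steps have been made.

Third, the free neurons can move. While no requirement refers to them, they descend in $E(x,\cdot)$. By (i) and fairness they are at rest within $N^5$ updates after a write, which is before the idle loop ends. A requirement on a free neuron is thus imposed only when that neuron is at rest and satisfies it, so it causes no move.

The network therefore performs an ideal run. By (iii) the run takes $\rme^{O(N)}$ moves. Until it ends, each block of $N^3$ updates contains a move, so it ends within the fair period. At a stopping node no move remains.
\epf

We apply lemma~\ref{control} with the tape among the free neurons. Let $\sigma_r=(\sigma_{r1},\dots,\sigma_{r\ell})$ be row $r$, and let $n(\sigma_r)\in\mathbb Z^Q$ be its composition. Write $n^0$ for the balanced composition and $n^1$ for the composition of a row of codewords. Let $e_a$ be the unit vectors of $\mathbb Z^Q$. With $B=Q^\ell$, the values of a row and of the tape are
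\[
 v(\sigma_r)=\sum_cQ^{c-1}\sigma_{rc},\qquad V=\sum_rB^{r-1}v(\sigma_r).
\]
Let $v_0$ be the smallest value of a balanced row.

The program will consult a table, which we store as an $s\times s$ array of $s$-bit integers $T_{ij}$, where $s=\lceil N^{2(1+\nu)/3}\ln N\rceil$. Besides the tape, the free neurons are {\it sensor bits} $y_r$ ($r\le R$) and $y_i'$ ($i\le s$), and $n_0=\lceil N^{2\nu}\ln^2N\rceil$ {\it key neurons}, on which $E$ does not depend.

The control bits comprise $O(s)$ bits of uncoupled working memory, the bits $\lambda_{rab}$, $u_r$, $z_r$, $z_r'$, $z_*$, $f_{ca}$, $a_j$ and $o'$, and the binary digits of three integers $g<B$, $g'<2^s$ and $o\le N$. Put $\Delta_r=n(\sigma_r)-n^0-u_r(n^1-n^0)$ and
\begin{eqnarray}
\fl E_1=\sum_r\Delta_r\cdot\Bigl(\Delta_r-\sum_{a\ne b}\lambda_{rab}(e_b-e_a)\Bigr),\\
\fl E_2=-V+z_*(V-B^R)+\sum_r(z_r+z_r')B^{r-1}\bigl(v(\sigma_r)-g\bigr)
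 +\sum_{r'<r}z_rB^{r'-1}\bigl(v(\sigma_{r'})-v_0\bigr),\\
\fl E_3=-\sum_{r,c,a}f_{ca}\ind{\sigma_{rc}=a},\\
\fl E_4=-\sum_{i<j}J_{ij}(\sigma_i,\sigma_j)-\sum_iJ_i(\sigma_i)+\Bigl(Ko+o'-\frac12\Bigr)\sum_i\ind{\sigma_i\ne0},\\
\fl E_5=-\sum_ry_r\Bigl(v(\sigma_r)-g'+\frac12\Bigr)-\sum_iy_i'\Bigl(\sum_jT_{ij}a_j-g'+\frac12\Bigr).
\end{eqnarray}
The sums in $E_4$ run over tape sites. Each $E_j$ is a pair hamiltonian. The term $E_1$ holds the tape in place, $E_2$ supplies the energy, $E_3$ selects the sites to be written, $E_4$ contains the messages and $E_5$ is used for reading. We set
\begin{equation}
 E=-\Lambda'\sum_ru_r+\Lambda E_1+\Gamma E_2+\gamma E_3+E_4+\tau E_5 .
 \label{outer}
\end{equation}

The constants are chosen in the following order. Take $\tau>0$ so small that a tape site changes $\tau E_5$ by less than $1/2$. Take $\gamma$ larger than any one-neuron change of $E_4+\tau E_5$, and $F$ larger than any such change of $\gamma E_3+E_4+\tau E_5$. Put $\Gamma=2^{L+1}F$. Finally take $\Lambda$, and then $\Lambda'$, larger than any one-neuron change of the sum of the terms to its right in (\ref{outer}).

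Initially every row is balanced with value $v_0$, the control bits in (\ref{outer}) are zero, and the sensors are at rest. We call $\lambda_{rab}$ a {\it lock}, open when it equals one. At most one lock will be open at a time.

If all locks of row $r$ are closed and $\Delta_r=0$, every change in that row raises $E_1$, so the row is frozen. If $\lambda_{rab}=1$, the contribution of the row to $E_1$ is a non-negative integer. Since the entries of $\Delta_r$ sum to zero, it vanishes only for $\Delta_r=0$ and $\Delta_r=e_b-e_a$. The only possible moves are then $a\to b$ at one site in the first case and $b\to a$ in the second.

A row is {\it released} if $E_2$ does not depend on it. At most one of the bits $z_r,z_r',z_*$ will be on. The bit $z_r'$ releases row $r$, the bit $z_r$ releases rows $1,\dots,r$, and $z_*$ releases all rows. The integer $g$ is changed only while all these bits are off. The program can now perform five operations, each with polynomially many instructions.

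{\it Reading.} At rest, $y_r=\ind{v(\sigma_r)\ge g'}$. A binary search on $g'$ therefore reads row $r$. If $a_j$ is the only address bit that is on, then $y_i'=\ind{T_{ij}\ge g'}$, and the same search reads $T_{ij}$.

{\it Writing a released row.} Suppose that $\sigma_{rc}=a$ and $\sigma_{rc'}=b\ne a$ are to be exchanged. With the locks closed, set $f$ to the indicator of the desired row. Then open $\lambda_{rab}$. The change $a\to b$ lowers $E_3$ at column $c$ and raises it at every other column. After that move, the change $b\to a$ lowers $E_3$ at column $c'$ and raises it elsewhere. Exactly these two tape moves occur, and the lock is then closed. Repeated exchanges write any word of the same composition.

{\it Applying a test} $t=(i,a)$, where $i$ is in row $r$ and column $c$. Set $g=v(\sigma_r)$ and then $z_r'=1$. Bring a zero to column $c$, which does not affect $h_t$. Choose $o$ and $o'$, set $f$ to the indicator of the present row, set in addition $f_{ca}=1$, and open $\lambda_{r0a}$. The change $0\to a$ raises $E_3$ except at site $i$. There it leaves $E_3$ unchanged and changes $E_4$ by the half-integer $Ko+o'-\frac12-h_t$. So the site moves if and only if $h_t\ge Ko+o'$, whatever the sensors do, and no further tape move follows.

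Read the row and clear $f_{ca}$, which returns the site to zero. Then close the lock. Since $0\le h_t<NK$, repeating this for all $o$ and $o'$ decides whether $K$ divides $h_t$. Finally restore the row and clear $z_r'$.

{\it Advancing.} Let $r$ be the first row that is not the largest balanced word, and set $g$ to the value of the next balanced word. The next balanced tape in the order of $V$ has this word in row $r$ and the smallest balanced word in all earlier rows. Call its value $V^+$. Setting $z_r=1$ changes $E_2$ by $V-V^+\le-1$. These are the marked instructions. Now write the new words into the released rows $1,\dots,r$ and clear $z_r$. The last step leaves $E_2$ unchanged.

{\it Converting a row.} With $z_*=1$, $g'=0$ and all locks closed, set $u_r=1$. The sensors do not move and the other rows stay frozen. A move in row $r$ either lowers the integer $|\Delta_r|^2\le2\ell^2$, or preserves it and lowers the remaining energy of the moving site. That remaining energy is a fixed function of the state of the site, because $J$ vanishes within rows. A site can thus make fewer than $Q$ consecutive moves of the second kind, and there are $O(\ell^2)$ moves in all. If $\Delta_r\ne0$, replacing a symbol in excess by a symbol in deficit lowers $|\Delta_r|^2$. The descent therefore ends with $\Delta_r=0$. The row now has composition $n^1$, and it can be read and overwritten with codewords.

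\medskip
These operations satisfy condition (i) of lemma~\ref{control}. Indeed, after an instruction each sensor moves at most once, apart from at most one further sensor move per tape move.

They also satisfy (ii). For the bits of $f$, $a_j$, $g'$, $o$ and $o'$ this is the definition of $F$. Changing $g$ or the working memory costs nothing. Opening a lock changes $E_1$ by $0$ or $-2$ in the states of the ensuing descent. Setting $u_r$ lowers $E$ in every state, by the choice of $\Lambda'$. The remaining instructions cause no descent. Among them, closing a lock, switching $z_r'$ and clearing $z_r$ cost nothing. Setting $z_*$ lowers $E$ because $V<B^R$, and setting $z_r$ lowers it by at least $\Gamma$.

We can now specify the table. It contains the matrices $A_u$ and three items for each pattern $\mu$. The first is the restriction of $\xi^\mu$ to the key neurons. The second is its slot $(t,u)$. For the third, extend the solution given by lemma~\ref{store} to a balanced tape. Record its rank $j_\mu$, in the order of $V$, among the balanced tapes that solve $t$. There are at most $2\zeta Q^{R(\ell-\ell')+\ell}$ such tapes, so $j_\mu$ has $O(N^{5/6})$ bits. Since $\nu\ge5/12$, the table takes $O(N^{2+2\nu}\ln^2N)$ bits, which is less than $s^3$.

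Because $I>0$, there is a function $\chi$ on ${\cal S}$ with mean zero and positive variance under $\pi$. We take $\chi(a)=\ind{a=a_0}-\pi(a_0)$, where $0<\pi(a_0)<1$. The program is as follows.

\begin{enumerate}
\item[(1)] For every $\mu$ compute the score $\sum_j\chi(\sigma_j)\chi(\xi_j^\mu)$, summed over the key neurons, to within an error of one. Select a pattern with the largest computed score, and look up $(t,u)$ and $j_\mu$.
\item[(2)] Alternately apply the test $t$ and advance. Stop as soon as the test has succeeded $j_\mu$ times.
\item[(3)] Set $z_*=1$. Replace each row by the balanced word whose rank is the number written in its data part, taking rank zero for the row of the test. The tape now stores the string $(x',x'')$, with $\bar\rho$ bits per row. Add $A_ux''$ to $x'$, one bit at a time. By lemma~\ref{store}, the first $k$ bits become $W^\mu$.
\item[(4)] For $r=R,R-1,\dots,1$, load the $\rho$ bits of $W^\mu$ that describe row $r$. Convert that row and write the corresponding codewords into it.
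\end{enumerate}

In step (4), the bits still needed after the description of row $r$ has been loaded have positions at most $(r-1)\rho\le(r-1)\bar\rho$. They lie in earlier rows and are not destroyed. Balanced words can be ranked and unranked in polynomial time with $O(\ell)$ bits of memory \cite{Enum}.

The whole algorithm uses $O(s)$ bits of memory. Implement it on a fixed Turing machine, with the control bits, sensors and key neurons on a separate track. Taking one group of instructions for each machine state and head position gives a program with $S=O(s)$. Steps (1), (3) and (4) and each round of step (2) take polynomial time, so (iii) holds. Lemma~\ref{control} now provides a hamiltonian $H'$. Apart from the tape it uses $O(s\ln^3N)=o(N/\ln N)$ neurons.

\medskip
It remains to start the program from a cue. Call the neurons of $H'$ other than the key neurons the {\it working neurons}, and let $\sigma^0$ be their required initial state. Give each key neuron $j$ a twin $j^*$. Add $L_1=k_0^3$ layers of $k_0=\lceil\ln N\rceil$ bits each. Let $Z_l$ be the number of bits in layer $l$ that are off, and put $Z_0=0$. The final hamiltonian is
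\begin{equation}
\fl H=H'+\Omega_0\sum_{j\ \mathrm{key}}\ind{\sigma_j\ne\sigma_{j^*}}
 +\Omega_0Z_{L_1}\sum_{i\ \mathrm{working}}\ind{\sigma_i\ne\sigma_i^0}
 +\sum_{l=1}^{L_1}\Omega_l(1-2Z_{l-1})Z_l .
 \label{final}
\end{equation}
Here $\Omega_0$ exceeds every one-neuron change of $H'$. The constants $\Omega_{L_1},\dots,\Omega_1$ are then chosen in this order, each exceeding every one-neuron change of the sum of the terms already fixed. Unused neurons are left uncoupled. For cyclic updating we number the twins first and the layers last.

The entries of the cue are independent with law $\pi$, and $\pi(1)<1$. With probability $1-o(1)$, therefore, no layer is initially full. An updated bit of layer $l$ is set on if $Z_{l-1}=0$ and off otherwise. Hence the layers fill one after another and stay full. Under a fair order this takes at most $L_1N^3$ updates.

With probability $1-o(1)$, every other neuron is updated before the last layer is full. For cyclic updating this follows from the numbering. For random updating, each layer has to wait for at least one update of its own after the preceding layer has filled. These waiting times are independent and geometric with mean $N/k_0$. Their sum exceeds $Nk_0^2/2$ with probability $1-o(1)$, whereas all neurons are updated within $2N\ln N$ steps with probability $1-o(1)$.

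Until the last layer is full, every updated working neuron takes its value in $\sigma^0$. In each twin pair, the neuron updated first copies the other, and the pair is frozen from then on. When the last layer fills, the working neurons are thus in the state $\sigma^0$, and their subsequent dynamics is that of $H'$.

Under cyclic updating each key neuron keeps its own cue entry. Under random updating it does so with probability $1/2$, independently for different pairs. Otherwise it receives the entry of its twin, which is independent of the pattern entries at the key neurons. Each score in step (1) is therefore a sum of $n_0$ independent bounded terms. Its mean is at least $\frac12n_0\epsilon_N\mathrm{Var}_\pi\chi$ for the cued pattern and zero for the others. By Hoeffding's inequality, the wrong pattern is selected with probability at most $p\exp(-cn_0\epsilon_N^2)=o(1)$.

Outside events of total probability $o(1)$, the network thus ends in a fixed point whose tape carries the codewords of the cued pattern. The tape contains all but $o(N)$ neurons. This proves (\ref{goal}) and completes the proof of the theorem.
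\epf

We illustrate the result for $Q=2$ and $Q=3$, under the assumptions of the theorem. For $Q=2$, (\ref{pair}) is the Hopfield energy with symmetric couplings, thresholds and no self-couplings. For unbiased patterns, symmetric errors and final overlap $m>0$,
\begin{equation}
 \kappa_c=\frac{\ln2}{(1+m)\ln(1+m)+(1-m)\ln(1-m)} .
\end{equation}
At $m=1$ this equals $1/2$, so each coupling delivers a whole pattern of $N$ bits. For biased patterns retrieved with a vanishing fraction of errors, $\kappa_c=\ln2/(2S_\pi)$, where $S_\pi$ is the entropy of $\pi$.

For $Q=3$, label the states $-1,0,1$ and take symmetric patterns of activity $a$. Retrieval with a vanishing fraction of errors has
\begin{equation}
 \kappa_c=\frac{2\ln3}{-a\ln(a/2)-(1-a)\ln(1-a)} ,
\end{equation}
which equals $2$ for uniform patterns. If only the active sites have to be found, with signs independent of the pattern as in the quadrupolar phase of \cite{BV,DK}, the denominator becomes $-a\ln a-(1-a)\ln(1-a)$. These values refer to the general form (\ref{pair}), which also contains the mixed terms $\sigma_i\sigma_j^2$ that the BEG hamiltonian lacks.

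Inequality (\ref{conv}) also shows why Hebbian rules, including those of \cite{BV}, cannot approach the optimum. They depend on the patterns only through the numbers of occurrences of each pair of symbols at each pair of sites. The entropy of ${\cal T}$ is then $O(N^2\ln(p+1))$, which limits the weak-cue capacity to $O(N\ln N)$. In the same way, if each of the $D$ parameters is specified by $b$ bits, reaching $\kappa_c$ requires $b\ge(1-o(1))N\log_2Q$. Exponential precision is therefore unavoidable.

\nosections
In conclusion, the best pair hamiltonian for weak random cues, at zero temperature and with unrestricted precision and retrieval time, retrieves $N\ln Q$ nats per free parameter to leading order. Its capacity is this total divided by the mutual information $NI$ between a pattern and the final state. The requirement that retrieval be a descent in energy thus costs nothing beyond the symmetry of the couplings.

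The theorem concerns random cues. It does not assert that the final states resist adversarial perturbations, and it gives no efficient way of finding the couplings. It remains open whether the same constant can be reached in polynomial retrieval time, and what the exact constant is for cues of fixed strength.

\end{document}
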